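# A COUNTING PROOF OF THE CONFIDENCE GUARANTEE FOR DISTRIBUTION-FREE CHANCE-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Allen and Braswell replaced a linear chance-constraint by a linear or convex constraint built from a sample. They showed that, with a stated confidence, every solution of the new constraint satisfies the old one. The substance of their result is Tukey's theorem on tolerance regions, which is proved here by turning over cards. One bijection between finite sets and the law of large numbers suffice.

The observations are assumed independent and identically distributed, with the cutting functions and the rule for ties fixed in advance. The distribution is arbitrary, and ties need no separate argument. When the cutting functions have continuous distributions, the same proof gives the exact joint distribution of the coverages, and hence the formula of Allen and Braswell for additional cuts.

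## CHAPTER I

## INTRODUCTION

Suppose that a linear program in $x\ge 0$ contains the requirement

$$\Pr[Ax\le 1]\ge\alpha, \tag{1.1}$$

where $A$ is a random row vector in $R^n$ and $0\le\alpha\le1$. The distribution of $A$ is unknown, and $N$ independent observations of it are available.

### Distribution-free Constraints

Allen and Braswell [1] cut the space of $A$ at $m$ of the observations and retain a region $T$. They then require $ax\le1$ for every $a$ in $T$. Their main result is that, whatever the distribution of $A$, all such $x$ satisfy (1.1) with confidence at least

$$\beta(N,m,\alpha)=\sum_{j=m}^{N}\binom Nj(1-\alpha)^j\alpha^{N-j}=I_{1-\alpha}(m,N-m+1), \tag{1.2}$$

where $I$ is the incomplete beta function. Taking $m=n$ coordinate cuts gives a linear constraint, and one spherical cut gives a convex constraint. The second construction is closely related to the later method of Hong, Huang and Lam [2].

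The geometry is elementary. The difficulty is to show that $T$ contains a proportion $\alpha$ of the population with probability at least (1.2). For this, [1] relies on the work of Wilks [3,4], Wald [5] and Tukey [6,7].

### Earlier Proofs and the Objective of this Report

Two methods of proof are in use. The classical one finds the conditional distribution of the remaining observations after each cut and applies the probability integral transformation. A change of variables then yields the Dirichlet distribution. This is the route of [4] and of the appendix to [1], and a recent inductive version appears in [8, Lemma E.7]. Tukey devoted a separate paper [7] to discontinuous distributions.

The second method uses moments, as in Campi and Garatti [9]. Its form in Calafiore [10, Section 4] is the simplest earlier argument known to the writer. One verifies two stability properties of the observations that determine the region, computes every moment of the coverage from a pooled sample, and applies Hausdorff's moment theorem. This gives the distribution of one coverage. Ties and the joint distribution of several coverages require further steps.

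The objective here is a proof without conditional coverages, Jacobians, stability properties or a moment problem. A single count gives the confidence bound, the case of ties and the joint distribution together.

The ingredients have precedents.

- Exposing an exchangeable sequence in an adaptively chosen order preserves its distribution. This is Kallenberg's predictable sampling theorem [11], of which Step 2 below is an elementary case, proved directly.
- For continuous distributions, Wilks [12] noted that the block frequencies of a second sample are uniformly distributed, and Anderson [13] used blocks to rank a pooled sample. These two papers are cited from the account of Holcombe [14], where the frequencies are deduced from the Dirichlet distribution. The present proof runs in the opposite direction.
- Marques [15] obtains the coverage for a single score as the limit of a finite count. Calafiore [16] passes from a finite population to an infinite one in proving a different risk bound.

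What is offered is their combination into a short proof. The theorems themselves are known.

## CHAPTER II

## TOLERANCE REGIONS BY COUNTING

This chapter defines the regions and proves the theorem on which Chapter III depends.

### Definition of the Regions

Let $Y_1,\dots,Y_N$ be independent with common distribution $P$. Fix measurable real functions $\phi_1,\dots,\phi_N$. If fewer are needed, repeat the last one.

The *$p$-ranking* of a list of points puts larger values of $\phi_p$ first. Ties are decided by $\phi_{p+1},\dots,\phi_N$ in turn, which is Tukey's rule, and finally by place in the list. For $p=1,\dots,N$, cut $p$ removes the remaining sample point that is first in the $p$-ranking. Let $W_p$ be the value of $\phi_p$ at that point. The closed and open regions left by $p$ cuts are

$$T_p=\{y\mid\phi_i(y)\le W_i,\ i\le p\},\qquad T_p^\circ=\{y\mid\phi_i(y)<W_i,\ i\le p\}.$$

Their *coverages* are the random variables $U_p=P(T_p)$ and $U_p^\circ=P(T_p^\circ)$. The *continuous case* is that in which every $\phi_p(Y_1)$ has a continuous distribution function. In that case $U_p^\circ=U_p$.

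Let $V_1>\dots>V_N$ be $N$ independent uniform variables on $(0,1)$, arranged in decreasing order. Since $V_m\ge\alpha$ means that at least $m$ of them fall in $[\alpha,1)$,

$$\Pr[V_m\ge\alpha]=\beta(N,m,\alpha). \tag{2.1}$$

Write $U$, $U^\circ$ and $V$ for the corresponding vectors. Inequalities between vectors are taken coordinate by coordinate.

### Distribution of the Coverages

**Theorem 2.1**

For every distribution $P$ and every $c\in R^N$,

$$\Pr[U^\circ\ge c]\le\Pr[V\ge c]\le\Pr[U\ge c]. \tag{2.2}$$

In particular, $\Pr[U_m\ge\alpha]\ge\beta(N,m,\alpha)$ for $1\le m\le N$. In the continuous case, $U$ has the same distribution as $V$.

**Proof**

*Step 1. Hide the sample in a deck.* Extend the sample to an infinite independent sequence with distribution $P$, and let $M>N$. Independently choose a uniformly distributed $N$-subset $J$ of $\{1,\dots,M\}$. Lay out $M$ cards face down in a row. Write $Y_1,\dots,Y_N$, in order, on the backs of the cards in $J$, and mark the hidden faces of these cards. Write $Y_{N+1},\dots,Y_M$, in order, on the backs of the others.

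Whatever $J$ is, the visible row consists of $M$ independent draws from $P$. Hence $J$ is independent of that row.

*Step 2. Turn the cards.* Turn over one card at a time until all the marks are found, by the following rule.

> When $p-1$ marks have appeared, turn the face-down card that is first in the $p$-ranking.

Let $t_1<\dots<t_N$ be the turns on which marks appear. For a fixed visible row, these numbers allow one to replay the procedure and so recover $J$. The map $J\mapsto\{t_1,\dots,t_N\}$ from the $N$-subsets of $\{1,\dots,M\}$ to themselves is therefore one-to-one, and hence a bijection. Thus $\{t_1,\dots,t_N\}$ *is a uniformly distributed $N$-subset*.

*Step 3. Count.* The card turned at $t_i$ precedes, in the $i$-ranking, every card left face down, including every mark not yet found. By induction on $i$, it is the sample point removed by cut $i$. So the cards left face down after turn $t_i$ have $\phi_i\le W_i$. The cards turned at times $t_{i-1}<t\le t_i$, where $t_0=0$, have $\phi_i\ge W_i$, since each is that sample point or was preferred to it.

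After turn $t_p$, then, all $M-t_p$ face-down cards lie in $T_p$, and no face-up card lies in $T_p^\circ$. If $F_p$ and $F_p^\circ$ are the fractions of $Y_1,\dots,Y_M$ in these two regions, then

$$F_p^\circ\le 1-t_p/M\le F_p,\qquad p=1,\dots,N. \tag{2.3}$$

*Step 4. Let $M\to\infty$.* The regions depend only on $Y_1,\dots,Y_N$. By the strong law of large numbers, $F\to U$ and $F^\circ\to U^\circ$ almost surely.

The middle terms of (2.3) converge jointly in distribution to $V$. Indeed, round $N$ independent uniform variables up to multiples of $1/M$. They are distinct with probability tending to one, and when distinct they form a uniformly distributed $N$-subset of these multiples, just as the $t_p/M$ do.

Since $V$ has a density, Fatou's lemma and (2.3) give, for every $\delta>0$,

$$\Pr[U\ge c]\ge\limsup_M\Pr[F\ge c]\ge\Pr[V\ge c],$$

$$\Pr[U^\circ\ge c]\le\liminf_M\Pr[F^\circ\ge c-\delta]\le\Pr[V\ge c-\delta],$$

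where $\delta$ is subtracted from every coordinate. Letting $\delta\to0$ proves (2.2).

Taking $c_m=\alpha$ and the other coordinates zero gives the bound on $U_m$, by (2.1). In the continuous case both inequalities in (2.2) are equalities, and these probabilities determine the distribution. ∎

**Example 2.1**

Let $M=4$ and $N=2$, with $\phi_1,\phi_2$ the two coordinates. Let the cards show $a=(4,1)$, $b=(3,2)$, $c=(2,4)$ and $d=(1,3)$. The 1-ranking is $a,b,c,d$ and the 2-ranking is $c,d,b,a$. Every pair of turns occurs exactly once:

| Marked cards | $a,c$ | $a,d$ | $a,b$ | $b,c$ | $b,d$ | $c,d$ |
|---|---|---|---|---|---|---|
| $t_1,t_2$ | 1, 2 | 1, 3 | 1, 4 | 2, 3 | 2, 4 | 3, 4 |

### Other Unions of Blocks

The constraint sets need only Theorem 2.1, but Chapter II of [1] also considers other unions of blocks. With $T_0$ the whole space, the closed blocks are $\theta_p=T_{p-1}\cap\{\phi_p\ge W_p\}$ for $p\le N$, and $\theta_{N+1}=T_N$.

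**Corollary 2.2**

For any $P$, the union of $N+1-m$ closed blocks, with indices fixed in advance, has coverage at least $\alpha$ with probability at least $\beta(N,m,\alpha)$. In the continuous case, the $N+1$ block coverages have the Dirichlet distribution with all parameters one.

**Proof**

Put $V_0=1$ and $V_{N+1}=0$. The spacings $V_{p-1}-V_p$ are uniform on the simplex, which is the stated Dirichlet distribution. In the continuous case the block coverages are the spacings of $U$, so the second assertion follows from Theorem 2.1.

For the first, put $t_{N+1}=M$. Step 3 supplies disjoint groups of $t_p-t_{p-1}$ cards lying in $\theta_p$. The fraction of cards in the union is therefore at least the sum of the corresponding terms $(t_p-t_{p-1})/M$. This sum converges in distribution to a sum of $N+1-m$ spacings, which by symmetry is distributed as $V_m$. Conclude as in Step 4. ∎

## CHAPTER III

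## THE CONSTRAINT SETS

In this chapter the three theorems of [1] are obtained under their original numbers, with the confidence statements included. The sample $A_1,\dots,A_N$ consists of independent copies of $A$. The geometric arguments are those of [1], shortened.

### From a Region to a Constraint

If $ax\le1$ for every $a\in T_m$, then $\Pr[Ax\le1]\ge U_m$, where the probability refers to a new observation $A$. Theorem 2.1 therefore gives the main result:

> For any distribution of $A$, there is an event of probability at least $\beta(N,m,\alpha)$ on which (1.1) holds simultaneously for all $x$ such that $ax\le1$ throughout $T_m$. **(3.1)**

A random right-hand side $B>0$ is handled by replacing $A$ with $A/B$. For $B$ of arbitrary sign, make the cuts in the space of $(A,B)$ and require $ax\le b$ throughout $T_m$. With several constraints, (3.1) applies to each at its own levels.

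### The Linear Set

Let $N\ge n$, take $\phi_j(a)=a_j$ for $j=1,\dots,n$, and put $W=(W_1,\dots,W_n)$. Define

$$T_L=\{a\mid a\le W\},\qquad S_L=\{x\mid Wx\le1,\ x\ge0\}.$$

**Theorem 3.1**

The inequality $ax\le1$ holds throughout $T_L$ if and only if $x\in S_L$. With confidence at least $\beta(N,n,\alpha)$, every $x\in S_L$ satisfies (1.1).

**Proof**

(Sufficient) If $x\in S_L$ and $a\le W$, then $ax\le Wx\le1$.

(Necessary) The choice $a=W$ gives $Wx\le1$. If some $x_j$ were negative, letting $a_j\to-\infty$ would make $ax>1$.

The confidence statement is (3.1) with $m=n$. ∎

### The Convex Set

Fix a vector $d$ in advance, take $\phi_1(a)=|a-d|$, and put $\rho=\max_k|A_k-d|$. Define

$$T_S=\{a\mid |a-d|\le\rho\},\qquad S_S=\{x\mid dx+\rho|x|\le1,\ x\ge0\}.$$

The set $S_S$ is convex because $dx+\rho|x|$ is a convex function of $x$.

**Theorem 3.2**

The inequality $ax\le1$ holds throughout $T_S$ if and only if $dx+\rho|x|\le1$. With confidence at least $1-\alpha^N$, every $x\in S_S$ satisfies (1.1).

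**Proof**

(Sufficient) For $a\in T_S$, the Cauchy–Schwarz inequality gives $ax\le dx+\rho|x|$.

(Necessary) For $x\ne0$, equality holds at the point $a=d+\rho x^{\mathsf T}/|x|$ of $T_S$. The case $x=0$ is trivial.

The confidence statement is (3.1) with $m=1$. ∎

### Additional Cuts

Further cuts shrink the region and so enlarge the constraint set. The formula of [1] for the new coverage has the random variable $U_m$ on its right side, so it is a conditional probability and is written as one here. The proof is in the Appendix.

**Theorem 3.3**

In the continuous case, let $m,m'\ge1$, $m+m'\le N$ and $0\le\alpha'\le1$. Almost surely on the event $U_m\ge\alpha'$,

$$\Pr[U_{m+m'}\ge\alpha'\mid U_m]=1-I_{\alpha'/U_m}(N-m-m'+1,\ m'). \tag{3.2}$$

On the complementary event the conditional probability is zero.

Continuity is implicit in the proof in [1], which uses a probability density. The next example shows that it cannot be omitted, even if (3.2) is weakened to a lower bound.

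**Example 3.1**

Let $N=2$ and let $P$ be uniform on $(0,1)$. Take $\phi_1$ to be the indicator of $y>1/2$, and $\phi_2(y)=y$. The first cut removes the larger observation, and $U_1=1$ exactly when that observation exceeds $1/2$. The coverage $U_2$ equals the smaller observation. Hence

$$\Pr[U_2\ge1/2\mid U_1=1]=\frac{1/4}{3/4}=\frac13,$$

whereas the right side of (3.2) is $1/2$.

## CHAPTER IV

## CONCLUSIONS AND EXTENSIONS

The confidence (1.2) is independent of the distribution because no rule for turning cards can alter the distribution of the turns on which marks appear. Ties cause no difficulty because they affect only whether the inequalities in (2.3) are strict.

Two extensions need no further argument.

1. Each $\phi_p$ may depend measurably on the points removed by earlier cuts, as in Fraser [17], with ties decided by place in the list. Those points are known both when the cards are turned and when the procedure is replayed, so (2.2) still holds.

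2. The number of cuts may be chosen after the data are seen. Fix $c$ in advance with $\Pr[V\ge c]\ge\beta$. By (2.2), with confidence at least $\beta$, the bound $U_p\ge c_p$ holds for all $p$ at once. It therefore holds for the chosen $p$.

## APPENDIX

## PROOF OF THEOREM 3.3

By Theorem 2.1, $U$ may be replaced by $V$. The density of $V$ is constant on $1>v_1>\dots>v_N>0$. Given $V_1,\dots,V_m$, the remaining coordinates are therefore uniform on $V_m>v_{m+1}>\dots>v_N>0$.

It follows that $V_{m+m'}/V_m$ is independent of $V_m$ and is distributed as the $m'$-th largest of $N-m$ independent uniform variables. For $V_m\ge\alpha'$, (2.1) gives

$$\Pr[V_{m+m'}\ge\alpha'\mid V_m]=I_{1-\alpha'/V_m}(m',\ N-m-m'+1).$$

This is (3.2), since $I_{1-z}(r,s)=1-I_z(s,r)$. For $V_m<\alpha'$ the probability is zero, because $V_{m+m'}<V_m$. ∎

## LIST OF REFERENCES

1. Allen, F. M., and R. M. Braswell, "Chance-Constrained Linear Programming with Distribution-Free Constraints," Technical Report No. 59, Project THEMIS, University of Florida, December 1971.

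2. Hong, L. J., Z. Huang and H. Lam, "Learning-based Robust Optimization: Procedures and Statistical Guarantees," arXiv:1704.04342 (2017).

3. Wilks, S. S., "Determination of Sample Sizes for Setting Tolerance Limits," *Ann. Math. Stat.*, 12, 91–96 (1941).

4. Wilks, S. S., *Mathematical Statistics*, Wiley, New York, 1962.

5. Wald, A., "An Extension of Wilks' Method for Setting Tolerance Limits," *Ann. Math. Stat.*, 14, 45–55 (1943).

6. Tukey, J. W., "Non-Parametric Estimation II. Statistically Equivalent Blocks and Tolerance Regions – The Continuous Case," *Ann. Math. Stat.*, 18, 529–539 (1947).

7. Tukey, J. W., "Non-Parametric Estimation III. Statistically Equivalent Blocks and Multivariate Tolerance Regions – The Discontinuous Case," *Ann. Math. Stat.*, 19, 30–39 (1948).

8. Cheng, N., A. Spector and L. Janson, "Chiseling: Powerful and Valid Subgroup Selection via Interactive Machine Learning," arXiv:2509.19490 (2025).

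9. Campi, M. C., and S. Garatti, "The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs," *SIAM J. Optim.*, 19, 1211–1230 (2008).

10. Calafiore, G. C., "Exact Risk-Complexity Laws for Projective Boundaries in Scenario Optimization and Distribution-Free Certification," arXiv:2609.01355 (2026).

11. Kallenberg, O., "Spreading and Predictable Sampling in Exchangeable Sequences and Processes," *Ann. Probab.*, 16, 508–534 (1988).

12. Wilks, S. S., "A Combinatorial Test for the Problem of Two Samples from Continuous Distributions," *Proc. Fourth Berkeley Symposium*, Vol. 1, 1961.

13. Anderson, T. W., "Some Nonparametric Multivariate Procedures Based on Statistically Equivalent Blocks," *Multivariate Analysis* (ed. by P. R. Krishnaiah), Academic Press, New York, 1966.

14. Holcombe, C., "The Building Blocks of Classical Nonparametric Two-Sample Testing Procedures: Statistically Equivalent Blocks," arXiv:2501.10844 (2025).

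15. Marques F., P. C., "Universal Distribution of the Empirical Coverage in Split Conformal Prediction," arXiv:2303.02770 (2023).

16. Calafiore, G. C., "Foundations and Limits of Risk Guarantees for Scenario Decisions," arXiv:2612.34351 (2026).

17. Fraser, D. A. S., "Sequentially Determined Statistically Equivalent Blocks," *Ann. Math. Stat.*, 22, 372–381 (1951).
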